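\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Consensus hopping with finitely many particles: sharp complexity, saddle escape and a separation from natural evolution strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

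\begin{document}
\maketitle

\begin{abstract}
Consensus hopping (CH) is a derivative-free method that repeatedly moves to a Gibbs-weighted average of $N$ Gaussian samples. Roith, Bungert and Wacker showed that, in the limit $N\to\infty$, both CH and natural evolution strategies (NES) are inexact gradient methods which approach stationarity. They left the case of finite $N$ open. In this work, we prove convergence of CH for every $N\geq2$, without a bound on the gradient or on the step size. For an $L$-smooth function on $\R^d$ with initial gap $\Delta$, CH finds an $\eps$-stationary point in $O((1+d/\log N)L\Delta/\eps^2)$ iterations. We prove a matching lower bound for all constant choices of temperature and noise scale, in an explicit range of accuracies. Hence $N$ particles speed up CH only by a factor of order $\log N$, whereas NES gains a factor of order $\min\{N,d\}$. Finally, if the Hessian is Lipschitz, we show that unmodified CH finds second-order stationary points in $\tilde O(dL\Delta/\eps^2)$ iterations, already with two particles. Its mean-field limit has no such guarantee.

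\par\vskip\baselineskip\noindent
\textbf{Keywords}: consensus hopping, consensus-based optimization, evolution strategies, gradient-free optimization, saddle points\\
\textbf{AMS Subject Classification}: 65K10, 90C26, 90C56, 68Q25
\end{abstract}

\section{Introduction}

\subsection{Consensus hopping and evolution strategies}

We consider the minimization of a function $f:\R^d\to\R$ of which only values can be queried, as in closed-box adversarial attacks \cite{ilyas,roith}. Fix an inverse temperature $\alpha>0$, a noise scale $\sigma>0$ and a number of particles $N\geq 2$. \emph{Consensus hopping} \cite{riedl} is the iteration
\begin{align}\label{eq:CH}\tag{CH}
x_{k+1}=\frac{\sum_{n=1}^N\exp(-\alpha f(x_k+\sigma\xi_{k,n}))\,(x_k+\sigma\xi_{k,n})}{\sum_{n=1}^N\exp(-\alpha f(x_k+\sigma\xi_{k,n}))},
\end{align}
with independent $\xi_{k,n}\sim\mathcal N(0,\Id)$. It is derived from consensus-based optimization \cite{pinnau}. The same iteration is known as model predictive path integral control \cite{williams} and as the zeroth-order proximal point method \cite{osher,naldi}. We call $\tau:=\alpha\sigma^2$ its \emph{step size}. The Gaussian \emph{natural evolution strategy} \cite{wierstra,ilyas} with step size $\tau$ is
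\begin{align}\label{eq:NES}\tag{NES}
x_{k+1}=x_k-\frac{\tau}{\sigma N}\sum_{n=1}^N\big(f(x_k+\sigma\xi_{k,n})-f(x_k)\big)\,\xi_{k,n}.
\end{align}
We have written it for minimization and subtracted the baseline $f(x_k)$, which does not affect its mean-field limit.

Roith, Bungert and Wacker \cite[Prop.~2.1]{roith} proved that for $N=\infty$ both updates equal $-\tau\nabla f(x_k)+O(\tau^{3/2})$. For CH they assume that $\nabla f$ is Lipschitz and bounded, and their error is $O(\sqrt{\tau^3\alpha}+\sqrt{\tau^3/\alpha})$. They deduce subsequential convergence to stationarity for decaying step sizes \cite[Cor.~2.4]{roith}, and ask whether this extends to finite $N$ \cite[Rem.~2.5]{roith}. For \eqref{eq:NES}, finite-sample bounds are classical \cite{nesterov,ghadimi}. For \eqref{eq:CH}, the update is a quotient of dependent random variables, and a single particle may carry almost all of the weight.

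\subsection{Finding stationary points}

\paragraph{Mean-field results}
Mean-field CH is a gradient step for a smoothed objective, and Fazlyab, Sharifi and Wang \cite{fazlyab} derive descent and stationarity guarantees from this fact. Naldi, Labarri\`ere, Molinari and Villa \cite{naldi} prove convergence at fixed temperature. They also bound the distance between the smoothed and the true gradient without assuming that $\nabla f$ is bounded. Fornasier, Huang, Klemenc and Malaspina \cite{fornasier} prove convergence to a neighborhood of the global minimizer for large $\alpha$.

\paragraph{Finite ensembles}
The finite-sample result closest to ours is \cite[Thm.~5.1]{naldi}. It gives almost sure convergence to a stationary point of the smoothed objective, provided the trajectory is bounded and the sample size grows. In the non-convex case, $N_k\asymp k^q$ with $q>3$ suffices. Quantitative mean-field limits are proved in \cite{haug}. Fiedler and Borghi \cite{fiedler} reach an $\eps$-neighborhood of the global minimizer with a sample size that grows like $\eps^{-d}$. These works allow non-smooth objectives, and some of them address global optimality, which we do not. They all take $N$ so large that a step is close to the mean-field step.

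\paragraph{Saddle points}
Perturbed gradient descent finds second-order stationary points with $\tilde O(\eps^{-2})$ gradients \cite{jin}, where $\tilde O$ hides logarithms. Derivative-free methods that use order $d$ values per step need $\tilde O(d\eps^{-2})$ values in total \cite{flokas,zhang}, or $\tilde O(d\eps^{-7/4})$ with acceleration \cite{zhanggu}. With two values per step and an added perturbation, Ren, Tang and Li \cite{ren} obtain $\tilde O(d\eps^{-5/2})$. We are not aware of a second-order guarantee of this kind for CH.

\subsection{Contribution and outline}

We analyze \eqref{eq:CH} for an arbitrary fixed $N\geq2$, without passing through its mean-field limit. Throughout, $f$ is $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz, and $\Delta$ is a finite upper bound for $f(x_0)-\inf f$. We write
\begin{align*}
\ell:=\log N,\qquad D:=1+\frac{d}{\log N}.
\end{align*}

\paragraph{From the mean field to finite ensembles}
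In Section~\ref{sec:first} we show that the expected CH update is $-(1-\frac1N)\tau\nabla f+O(\tau^{3/2})$. We then prove a descent inequality that holds for all $\alpha$ and $\sigma$. It implies that $O(DL\Delta/\eps^2)$ iterations suffice to reach $\abs{\nabla f}\leq\eps$. For suitable schedules it also gives $\nabla f(x_k)\to0$ almost surely along the whole sequence (Theorem~\ref{thm:first}). This answers the question of \cite{roith} for CH.

\paragraph{From CH to NES}
In Section~\ref{sec:lower} we show that no constant choice of $\alpha$ and $\sigma$ improves the factor $D$ when $CD\leq L\Delta/\eps^2\leq e^{cD}$ (Theorem~\ref{thm:lower}). NES achieves the factor $1+d/N$. Thus the mean-field agreement of the two methods does not extend to their complexity.

\paragraph{From first to second order}
In Section~\ref{sec:second} we show that the sampling noise of CH is enough to leave saddle points (Theorem~\ref{thm:second}). For $N=2$ this yields second-order stationarity with $\tilde O(d\eps^{-2})$ values at two values per step, which improves the bound of \cite{ren} by a factor $\eps^{-1/2}$ up to logarithms.

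\section{Consensus hopping and gradient descent}\label{sec:first}

In this section, we first identify the expected CH update and then prove convergence to stationarity.

\subsection{Notation and Gaussian identities}

The letters $c,C$ denote positive universal constants that may change from line to line. Constants with a subscript are fixed. For independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,\Id)$, one step of \eqref{eq:CH} is the random map
\begin{align*}
\Phi(x):=x+\sigma u,\qquad u:=\sum_{n=1}^Nw_n\xi_n,\qquad w_n:=\frac{\exp(-\alpha f(x+\sigma\xi_n))}{\sum_{j=1}^N\exp(-\alpha f(x+\sigma\xi_j))}.
\end{align*}
We let $\F_k$ be generated by the samples of steps $0,\dots,k-1$, and define
\begin{align*}
\beta(x):=\alpha\sigma\abs{\nabla f(x)},\qquad
\omega(\beta):=\min\{\beta^2,\beta\sqrt\ell\},\qquad
\kappa(x):=1-\E\sum_nw_n^2,\qquad \kappa_0:=1-\frac1N.
\end{align*}

We use the following standard facts, see \cite{blm}. A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies, for $t\geq0$,
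\begin{align}\label{eq:conc}
\Prob(F-\E F\geq t)\leq e^{-t^2/2},\qquad \E e^{t(F-\E F)}\leq e^{t^2/2}.
\end{align}
Let $M:=\max_n\abs{\xi_n}$. For independent standard normal variables $Z_1,\dots,Z_N$ let $Z^*:=\max_n\abs{Z_n}$. Then, with a universal $c_G>0$,
\begin{equation}\label{eq:max}
\begin{gathered}
\Prob(M>\sqrt d+t)\leq Ne^{-t^2/2},\qquad \E M^2\leq 2d+4\ell,\\
c_G\sqrt\ell\leq\E\max_nZ_n\leq\E Z^*\leq2\sqrt\ell,\qquad \E(Z^*)^2\leq7\ell .
\end{gathered}
\end{equation}
The gradient $\nabla_{\xi_n}w_n=-\alpha\sigma w_n(1-w_n)\nabla f(x+\sigma\xi_n)$ grows at most linearly. Gaussian integration by parts therefore gives, for all $\alpha,\sigma>0$ and every unit vector $e$,
\begin{align}
\E u&=-\alpha\sigma\,\E\sum_nw_n(1-w_n)\nabla f(x+\sigma\xi_n),\label{eq:stein1}\\
\E\sum_nw_n\ip{e}{\xi_n}^2&=1-\alpha\sigma\,\E\sum_nw_n(1-w_n)\ip{e}{\nabla f(x+\sigma\xi_n)}\ip{e}{\xi_n}.\label{eq:stein2}
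\end{align}
We also need the following elementary estimate, which is proved in Appendix~\ref{sec:weights}.

\begin{lemma}\label{lem:weights}
If $\beta(x)\leq1$ and $\tau Ld\leq\frac1{64}$, then the $L^2$-norms of $Nw_1-1$ and of $N^2w_1w_2-1$ are at most $C(\beta(x)+\tau Ld)$.
\end{lemma}

\subsection{Gradient interpretation}

The next statement is the finite-sample counterpart of \cite[Prop.~2.1]{roith}.

\begin{proposition}\label{prop:comparison}
Let $f$ be $L$-smooth, $N\geq2$ and $\tau\leq\frac1{4L}$. Then for all $x\in\R^d$ and $\alpha>0$,
\begin{align*}
\big|\E\Phi(x)-x+\kappa(x)\tau\nabla f(x)\big|\leq\frac43L\left(\sqrt{\frac{d\tau^3}{\alpha}}+\tau^2\abs{\nabla f(x)}\right),
\end{align*}
and $0\leq\kappa_0-\kappa(x)\leq C\big(\alpha\tau\abs{\nabla f(x)}^2+(\tau Ld)^2\big)$.
\end{proposition}

\begin{proof}
Write $\beta=\beta(x)$ and $m^2:=\E\sum_nw_n\abs{\xi_n}^2$. Summing \eqref{eq:stein2} over an orthonormal basis and using the Cauchy--Schwarz inequality gives $m^2\leq d+\beta m+\tau Lm^2$. Hence
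\begin{align}\label{eq:m}
m\leq\tfrac43(\sqrt d+\beta).
\end{align}
We have $\E\sum_nw_n(1-w_n)=\kappa(x)$. By \eqref{eq:stein1}, the left-hand side of the first claim is thus at most $\tau L\sigma m$, and \eqref{eq:m} proves that claim.

Next, $\kappa_0-\kappa(x)=\frac1N\E(Nw_1-1)^2$ and $\beta^2=\alpha\tau\abs{\nabla f(x)}^2$. The second claim follows from Lemma~\ref{lem:weights} if its hypotheses hold, and from $\kappa_0-\kappa(x)\leq1$ otherwise.
\end{proof}

\begin{remark}
Replacing the weights by the normalized Gibbs density gives the first estimate for mean-field CH, with $\kappa=1$. This removes the gradient bound and the term $\sqrt{\tau^3\alpha}$ from \cite[Prop.~2.1]{roith}. In that limit, an estimate of this form also follows from \cite[Thm.~3.5, Prop.~3.6]{naldi}.
\end{remark}

\subsection{Convergence to stationarity}

For fixed $N$ and $\alpha$, the CH update fluctuates on the scale $\sigma=\sqrt{\tau/\alpha}$, which is much larger than its mean as $\tau\to0$. The inexact gradient argument of \cite{roith} therefore does not apply. We instead compare $f(\Phi(x))$ with the free energy of the ensemble.

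\begin{proposition}\label{prop:descent}
Let $f$ be $L$-smooth and $N\geq2$. Then for all $\alpha,\sigma>0$ and $x\in\R^d$,
\begin{align*}
\E f(\Phi(x))\leq f(x)-\frac c\alpha\,\omega(\beta(x))+L\sigma^2(2d+4\ell).
\end{align*}
\end{proposition}

\begin{proof}
Put $f_n:=f(x+\sigma\xi_n)$ and $\beta=\beta(x)$. The function $f+\frac L2\abs{\cdot-x}^2$ is convex, and $\sum_nw_n\log(Nw_n)\geq0$. These two facts give
\begin{align*}
f(\Phi(x))\leq\sum_nw_nf_n+\frac L2\sigma^2M^2\leq-\frac1\alpha\log\Big(\frac1N\sum_ne^{-\alpha f_n}\Big)+\frac L2\sigma^2M^2.
\end{align*}
Let $Z_n$ be the component of $\xi_n$ in the direction of $-\nabla f(x)$, or in any fixed direction if $\nabla f(x)=0$. Smoothness gives $f_n\leq f(x)-\beta Z_n/\alpha+\frac L2\sigma^2M^2$, so
\begin{align*}
f(\Phi(x))\leq f(x)-\frac1\alpha\log\Big(\frac1N\sum_ne^{\beta Z_n}\Big)+L\sigma^2M^2.
\end{align*}
By \eqref{eq:max}, it remains to show that $\Psi_N:=\E\log(\frac1N\sum_ne^{\beta Z_n})\geq c\,\omega(\beta)$. Up to normalization, $\Psi_N$ is the free energy of the random energy model \cite{derrida}.

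Let $2\leq J\leq N$. Averaging over all subsets of size $J$ and using Jensen's inequality shows $\Psi_N\geq\Psi_J$, as in \cite{burda}. For $J=2$ we obtain
\begin{align}\label{eq:psi2}
\Psi_N\geq\E\log\cosh\big(\beta(Z_1-Z_2)/2\big)\geq c\min\{\beta^2,\beta\}.
\end{align}
Let $t:=\min\{c_G\beta/2,\sqrt\ell\}$. If $t^2<\log2$, then $\beta<2/c_G$, and \eqref{eq:psi2} gives $\Psi_N\geq c\beta^2$. Otherwise $J:=\lfloor e^{t^2}\rfloor$ lies in $[2,N]$ and satisfies $t^2/2\leq\log J\leq t^2$. Keeping only the largest summand in $\Psi_J$ yields
\begin{align*}
\Psi_N\geq c_G\beta\sqrt{\log J}-\log J\geq\frac{t}{\sqrt2}\cdot\frac{c_G\beta}{2}\geq c\,\omega(\beta).
\end{align*}
This proves the claim in both cases.
\end{proof}

\begin{theorem}\label{thm:first}
Let $f$ be $L$-smooth with $f(x_0)-\inf f\leq\Delta$, and let $N\geq2$. Run \eqref{eq:CH} with arbitrary deterministic parameters $\alpha_k,\sigma_k>0$, and put $\tau_k=\alpha_k\sigma_k^2$. Then for all $K\geq1$,
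\begin{align}\label{eq:sum}
\sum_{k<K}\E\min\Big\{\tau_k\abs{\nabla f(x_k)}^2,\ \sigma_k\sqrt\ell\,\abs{\nabla f(x_k)}\Big\}\leq C\Big(\Delta+L(d+\ell)\sum_{k<K}\sigma_k^2\Big).
\end{align}
Moreover, the following hold with universal constants $c_0,C_0>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\eps>0$ and $\sigma_k=c_0\eps/(LD\sqrt\ell)$. Choose any $\alpha_k$ for which $\tau_k\geq1/(LD)$. Then
\begin{align*}
\frac1K\sum_{k<K}\E\abs{\nabla f(x_k)}\leq\eps\qquad\text{for all}\quad K\geq C_0\Big(1+\frac d{\log N}\Big)\frac{L\Delta}{\eps^2}.
\end{align*}
\item If $\sum_k\sigma_k^2<\infty$ and $\sum_k\min\{\tau_k,\sigma_k\}=\infty$, then $\nabla f(x_k)\to0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing Proposition~\ref{prop:descent} gives \eqref{eq:sum}. Write $g_k:=\abs{\nabla f(x_k)}$.

In case (i), the minimum in \eqref{eq:sum} is at least $\frac{c_0\eps}{LD}(g_k-c_0\eps)$, and $L(d+\ell)\sigma_k^2=\frac{c_0^2\eps^2}{LD}$. Therefore
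\begin{align*}
\frac1K\sum_{k<K}\E g_k\leq(1+C)c_0\eps+\frac{CDL\Delta}{c_0\eps K}.
\end{align*}
This is at most $\eps$ if we first choose $c_0$ small and then $C_0$ large.

For (ii) we use an excursion argument in the spirit of \cite{bertsekas}. By \eqref{eq:sum}, the numbers $s_k:=\min\{\tau_kg_k^2,\sigma_kg_k\}$ are almost surely summable. Hence $\liminf_kg_k=0$. Let $b_k:=\E[x_{k+1}-x_k\mid\F_k]$. The martingale $x_k-\sum_{j<k}b_j$ is bounded in $L^2$, because $\sum_k\sigma_k^2<\infty$, so it converges almost surely. By $\abs u\leq M$ and \eqref{eq:stein1},
\begin{align}\label{eq:drift}
\abs{b_k}\leq\min\big\{\sigma_k\E M,\ \tau_k(g_k+L\sigma_k\E M)\big\}.
\end{align}
In particular $b_k\to0$.

Fix $\delta>0$. For large $k$ with $g_k>\delta$, inequality \eqref{eq:drift} gives $\abs{b_k}\leq(2+\E M)s_k/\delta$. Thus $\sum_{k:\,g_k>\delta}\abs{b_k}<\infty$. For large $k$, let $j(k)\leq k$ be the last index with $g_{j(k)}\leq\delta$. Then $j(k)\to\infty$. Both the drift part and the martingale part of $x_k-x_{j(k)}$ therefore tend to zero. Smoothness gives $\limsup_kg_k\leq\delta$, and $\delta$ was arbitrary.
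\end{proof}

\begin{remark}
The hypotheses of (ii) exclude the schedule of \cite{roith}, in which $\alpha$ is fixed, $\tau_k\to0$ and $\sum_k\tau_k=\infty$. For finite $N$ that schedule has a noise floor. Take $f=\frac12\abs{\cdot}^2$ with $d\geq2$, and let $\perp$ denote projection onto a hyperplane orthogonal to $x$. The weights do not change when one $\xi_n^\perp$ changes sign. Hence
\begin{align*}
\E\abs u^2\geq\E\abs{u^\perp}^2=\E\sum_nw_n^2\abs{\xi_n^\perp}^2\geq b:=\frac1N\E\min_n\abs{\xi_n^\perp}^2>0.
\end{align*}
Together with \eqref{eq:drift}, this gives $\E\abs{x_{k+1}}^2\geq(1-3\tau_k)\E\abs{x_k}^2+\tau_kb/(2\alpha)$ for large $k$. Consequently $\liminf_k\E\abs{\nabla f(x_k)}^2\geq b/(6\alpha)$.
\end{remark}

\section{A lower bound and comparison with NES}\label{sec:lower}

A gain of order $\log N$ is familiar from the $(1,\lambda)$-evolution strategy, which keeps only the best sample \cite{beyer}. Since CH averages its samples, one might expect a much larger gain at a well-chosen temperature. We show that there is none in the worst case. If the parameters are large enough to make faster progress on a gentle slope, then the weights degenerate on a quadratic, and the resulting noise keeps the iterates away from the minimizer. Weight degeneracy itself is a well-known feature of importance sampling \cite{agapiou,naldi}.

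\subsection{Lower bound for constant parameters}

Our hard functions have a Lipschitz Hessian, so that the bound also applies in the setting of Section~\ref{sec:second}.

\begin{theorem}\label{thm:lower}
There are universal constants $c_1,C_1>0$ with the following property. Let $N\geq2$, and let $L,\rho,\Delta,\eps>0$ satisfy $\sqrt{\rho\eps}\leq L$ and
\begin{align}\label{eq:range}
C_1D\,\frac{L^2}{\rho\eps}\leq\frac{L\Delta}{\eps^2}\leq e^{c_1D}.
\end{align}
Then for every $\alpha,\sigma>0$ there are a convex $L$-smooth function $f:\R^d\to\R$ with $\rho$-Lipschitz Hessian and a point $x_0$ with $f(x_0)-\inf f\leq\Delta$, such that \eqref{eq:CH} satisfies
\begin{align*}
\Prob\Big(\abs{\nabla f(x_k)}>\eps\ \text{ for all }\ 0\leq k\leq c_1D\,\frac{L\Delta}{\eps^2}\Big)\geq\frac34.
\end{align*}
\end{theorem}

\begin{proof}
Put $K:=\lfloor c_1DL\Delta/\eps^2\rfloor$ and $r:=\sqrt{\eps/\rho}$, so that $r\geq\eps/L$. The proof uses universal constants $B\geq1$ and $a\in(0,1)$. We fix these first, then take $c_1\leq\frac12$ small, and finally take $C_1$ large. By \eqref{eq:range} we have $D\geq\log C_1$, so $D$ and $d$ are as large as we wish. Also by \eqref{eq:range},
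\begin{align}\label{eq:conseq}
D\leq\frac{2d}\ell\leq3d,\qquad K+1\leq e^{2c_1D},\qquad \Delta\geq C_1DLr^2.
\end{align}

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $b\in\R^d$ and $r_1>0$ put $\psi_b(x):=\chi(\abs x/r_1)\ip bx$. There is a universal $B\geq1$ such that the operator norms satisfy $\norm{\nabla^j\psi_b}\leq B\abs b\,r_1^{1-j}$ for $j=1,2,3$. We set $r_1:=8Br$ and distinguish three cases.

\medskip\noindent
\emph{Case 1: $\sigma\sqrt d\geq8r_1$.} We hide the minimizer in a ball that the particles miss. For $\abs b\leq2\eps$ let $f_b(x):=\frac L4\abs x^2-\psi_b(x)$, and let $x_0=0$. We have $\norm{\nabla^2\psi_b}\leq L/4$ and $\norm{\nabla^3\psi_b}\leq\rho$, so $f_b$ is convex and has the required regularity. Its minimizer is $2b/L$, and the initial gap is $\abs b^2/L\leq\Delta$.

For $\abs x\geq r_1$ we have $\abs{\nabla f_b(x)}\geq Lr_1/2-2B\eps>\eps$. For $\abs x<r_1$ we have $\nabla f_b(x)=\frac L2x-b$. Draw $b$ uniformly from the ball of radius $2\eps$. Then each fixed $x$ satisfies $\abs{\nabla f_b(x)}\leq\eps$ with probability at most $2^{-d}$.

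The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence a Gaussian particle with any center lies in $\{\abs x\leq2r_1\}$ with probability at most $(2\sqrt e\,r_1/(\sigma\sqrt d))^d\leq2^{-d}$. Until this happens, the run on $f_b$ coincides with the run on $f_0$, which is independent of $b$. Averaged over $b$, the probability of finding an $\eps$-stationary point by time $K$ is therefore at most
\begin{align*}
(K+1)(N+1)2^{-d}\leq2\exp\big(d\,(6c_1+2/D-\log2)\big)\leq\tfrac14.
\end{align*}
So the same bound holds for some fixed $b$.

\medskip\noindent
\emph{Case 2: $\sigma\sqrt d<8r_1$ and $\min\{\tau,\sigma\sqrt\ell/\eps\}\leq\frac{8\ell}{aLd}$.} Here the method is slow on a slope. Let $t_*:=\Delta/(4\eps)$. Choose a smooth convex $\phi:\R\to\R$ with $\phi'=-2\eps$ on $(-\infty,t_*]$ and $\phi'=0$ on $[t_*+Cr,\infty)$, such that $\phi''\leq\eps/r\leq L$ and $\abs{\phi'''}\leq\eps/r^2=\rho$. Put $f(x):=\phi(\ip x{e_1})$ and $x_0=0$. The initial gap is at most $\Delta/2+C\eps r\leq\Delta$.

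By \eqref{eq:stein1} and \eqref{eq:max}, each increment of $\ip{x_k}{e_1}$ has conditional mean at most
\begin{align*}
\min\{2\eps\tau,\,2\sigma\sqrt\ell\}\leq\frac{32\eps}{aLD}.
\end{align*}
Over $K$ steps these means add up to at most $t_*/2$, if $c_1$ is small. By \eqref{eq:max} and \eqref{eq:conseq}, the martingale part at time $K$ has variance at most
\begin{align*}
7K\sigma^2\ell\leq CKr^2/D\leq Cc_1t_*^2.
\end{align*}
By Kolmogorov's inequality, it stays below $t_*/2$ with probability at least $\frac34$. On that event $\abs{\nabla f(x_k)}=2\eps$ for all $k\leq K$.

\medskip\noindent
\emph{Case 3: $\sigma\sqrt d<8r_1$ and $\min\{\tau,\sigma\sqrt\ell/\eps\}>\frac{8\ell}{aLd}$.} Let $f(x):=\frac L2\abs x^2$ and $R_*:=ad/\sqrt\ell$, and start from a point with $\abs{x_0}=2\sigma R_*$. The initial gap is $2L\sigma^2R_*^2\leq CDLr^2\leq\Delta$. Since $L\sigma R_*>8\eps$, it suffices to show that $\abs{x_k}\geq\sigma R_*$ for all $k\leq K$ with probability at least $\frac34$.

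Fix $x$ with $R:=\abs x/\sigma\geq R_*$. Decompose $\xi_n=Z_nx/\abs x+\xi_n^\perp$ with $\xi_n^\perp$ orthogonal to $x$. The radial component of \eqref{eq:stein1} reads
\begin{align*}
\E\sum_nw_nZ_n=-\tau L\,\E\sum_nw_n(1-w_n)(R+Z_n).
\end{align*}
Using $\E Z^*\leq2\sqrt\ell$, we obtain for $D\geq16/a$ that
\begin{align*}
\kappa(x)\leq\frac{2\sqrt\ell}{\tau LR_*}+\frac{2\sqrt\ell}{R_*}\leq\frac14+\frac14.
\end{align*}
Thus $\E\max_nw_n\geq\E\sum_nw_n^2\geq\frac12$, and so $\Prob(\max_nw_n\geq\frac14)\geq\frac13$. By \eqref{eq:conc}, $\Prob(\min_n\abs{\xi_n^\perp}<\sqrt d/2)\leq Ne^{-cd}\leq\frac1{12}$. If $n^*$ is the first index of maximal weight, it follows that $w_{n^*}\abs{\xi_{n^*}^\perp}\geq\sqrt d/8$ with probability at least $\frac14$.

Changing the sign of $\xi_{n^*}^\perp$ preserves the weights and the Gaussian measure. For at least one of the two signs, $\abs{u^\perp}\geq w_{n^*}\abs{\xi_{n^*}^\perp}$. Hence $\Prob(\abs{u^\perp}^2\geq d/64)\geq\frac18$, and
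\begin{align}\label{eq:transversal}
\E\exp(-2\abs{u^\perp}^2/d)\leq1-\tfrac18(1-e^{-1/32})=:e^{-c_\perp}.
\end{align}
We fix $a$ so small that $16a+32a^2/\log2\leq c_\perp$.

We finish with an exponential drift argument, cf.~\cite{hajek}. Let $R_+:=\abs{\Phi(x)}/\sigma$. Then $R_+^2\geq R^2-2RZ^*+\abs{u^\perp}^2$. If $R\leq2R_*$, then \eqref{eq:conc} and \eqref{eq:max} give
\begin{align*}
\E\exp(4RZ^*/d)\leq\exp(16a+32a^2/\ell)\leq e^{c_\perp}.
\end{align*}
By \eqref{eq:transversal} and the Cauchy--Schwarz inequality, $\E e^{-R_+^2/d}\leq e^{-R^2/d}$ in this case. If $R>2R_*$, then $R_+\geq R-Z^*\geq\frac32R_*$ unless $Z^*>R_*/2$. Since $\E Z^*\leq R_*/4$ and $d\geq64$, this exception has probability at most $e^{-R_*^2/32}\leq e^{-2R_*^2/d}$. For all $R\geq R_*$ we therefore have
\begin{align*}
\E e^{-R_+^2/d}\leq e^{-R^2/d}+2e^{-2R_*^2/d}.
\end{align*}
Stop the iteration when $\abs{x_k}<\sigma R_*$ for the first time. By Markov's inequality, the probability of stopping by time $K$ is at most
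\begin{align*}
e^{R_*^2/d}\big(e^{-4R_*^2/d}+2Ke^{-2R_*^2/d}\big)\leq2(K+1)e^{-a^2d/\ell}\leq2e^{(2c_1-a^2/2)D}.
\end{align*}
This is at most $\frac14$ for $c_1\leq a^2/8$ and large $D$.
\end{proof}

\subsection{Comparison with NES}

For either method, let $K^*$ be the smallest $K$ with the following property. There are constant parameters, depending only on $d,N,L,\Delta,\eps$, such that $\Prob(\min_{k\leq K}\abs{\nabla f(x_k)}\leq\eps)\geq\frac12$ for every $L$-smooth $f$ and every $x_0$ with $f(x_0)-\inf f\leq\Delta$.

\begin{corollary}\label{cor:separation}
If $C_1D\leq L\Delta/\eps^2\leq e^{c_1D}$, then
\begin{align*}
K^*_{\mathrm{CH}}\asymp\Big(1+\frac d{\log N}\Big)\frac{L\Delta}{\eps^2},\qquad\text{whereas}\qquad K^*_{\mathrm{NES}}\lesssim\Big(1+\frac dN\Big)\frac{L\Delta}{\eps^2},
\end{align*}
with universal implied constants.
\end{corollary}

\begin{proof}
For CH, the upper bound follows from Theorem~\ref{thm:first}(i) with accuracy $\eps/2$ and Markov's inequality. The lower bound is Theorem~\ref{thm:lower} with $\rho=L^2/\eps$.

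For NES we recall the standard argument \cite{nesterov,ghadimi}. With $g=\nabla f(x)$, the update is $-\tau(\hat g+h)$, where $\hat g=\frac1N\sum_n\ip g{\xi_n}\xi_n$ and $\abs h\leq\frac{L\sigma}{2N}\sum_n\abs{\xi_n}^3$. We have $\E\hat g=g$ and $\E\abs{\hat g}^2=D'\abs g^2$ with $D'=1+\frac{d+1}N$. For $\tau=1/(4LD')$, smoothness gives
\begin{align*}
\E f\big(x-\tau(\hat g+h)\big)\leq f(x)-\frac\tau4\abs g^2+C\tau L^2\sigma^2d^3.
\end{align*}
Take $\sigma=c\eps/(Ld^{3/2})$, sum over the iterations and apply Markov's inequality.
\end{proof}

\begin{remark}
For $N=d$, the two complexities differ by a factor of order at least $d/\log d$. This does not contradict the similar performance observed in \cite{roith}. Those experiments equip CH with antithetic samples, a normalized update and a separate learning rate. Theorem~\ref{thm:lower} concerns the iteration \eqref{eq:CH} itself.
\end{remark}

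\section{Escaping saddle points}\label{sec:second}

We now assume in addition that $\nabla^2f$ is $\rho$-Lipschitz, and we put $\gamma:=\sqrt{\rho\eps}$. As in \cite{jin}, a point $x$ is \emph{$\eps$-second-order stationary} if
\begin{align*}
\abs{\nabla f(x)}\leq\eps\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x))\geq-\gamma.
\end{align*}
We assume $\gamma\leq L$, since otherwise the second condition always holds.

\begin{theorem}\label{thm:second}
There are universal constants $c_2,C_2>0$ with the following property. Let $f$ be $L$-smooth with $\rho$-Lipschitz Hessian. Let $N\geq2$, $p\in(0,1]$, $\gamma\leq L$ and $\Delta\geq\max\{f(x_0)-\inf f,\ \eps^2/\gamma\}$. Put
\begin{align*}
\Lambda_0:=\log\frac{NdL}{p\gamma},\qquad\theta:=\frac{c_2}{\Lambda_0},\qquad\tau:=\frac{c_2\,p\,\theta^2}{L(d+\ell)},\qquad\sigma:=\tau\theta\eps,\qquad\alpha:=\frac\tau{\sigma^2}.
\end{align*}
Then the iterates of \eqref{eq:CH} satisfy
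\begin{align*}
\frac1K\sum_{k<K}\Prob(x_k\text{ is $\eps$-second-order stationary})\geq1-p
\qquad\text{for all}\quad K\geq C_2\,\frac{(d+\ell)L\Delta}{p^2\eps^2}\,\Lambda_0^6.
\end{align*}
\end{theorem}

\begin{remark}
For $p=\frac12$ and in the range \eqref{eq:range}, Theorem~\ref{thm:lower} shows that this bound is optimal for CH with constant parameters, up to a factor $O(\Lambda_0^7)$. The statement is false for $N=\infty$. By symmetry, mean-field CH never leaves the maximizer $x_0=0$ of $f(x)=\cos\ip x{e_1}$, whatever the parameters.
\end{remark}

The proof uses the coupling idea of Jin et al.~\cite{jin}: two runs that start slightly apart in the unstable direction cannot both stay near a saddle. For CH, the difference of two such runs is subject to multiplicative noise. We control it in a norm adapted to the Hessian, in which the dissipation absorbs that noise. This permits a step size of order $1/(Ld)$ up to logarithms, whereas the step size in \cite{ren} is proportional to $\sqrt{\rho\eps}$.

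In Sections~\ref{sec:linear} and~\ref{sec:coupling} we assume only that $\theta\in(0,1)$ and
\begin{align}\label{eq:standing}
\tau Ld\leq\theta^2,\qquad\sigma=\tau\theta\eps,\qquad\theta\Lambda\leq c_3,\qquad\text{where}\quad\Lambda:=\log\frac N{\tau\gamma}.
\end{align}
Here $c_3>0$ is a sufficiently small universal constant. Then $\beta(x)=\abs{\nabla f(x)}/(\theta\eps)$ and $e^\Lambda\geq Nd/\theta^2$. In particular, $\theta$ is small and $\Lambda$ is large. Let $R:=\sqrt d+4\sqrt\Lambda$ and $\G:=\{M\leq R\}$. By \eqref{eq:max} and \eqref{eq:standing},
\begin{align}\label{eq:R}
\Prob(\G^c)\leq Ne^{-8\Lambda},\qquad\tau LR^2\leq34\theta^2\Lambda\leq\theta.
\end{align}

\subsection{Linearization of one step}\label{sec:linear}

The Jacobian of $\Phi$ involves the weighted covariance of the samples; see \cite{fazlyab,naldi} for related mean-field identities. With the weights evaluated at $y\in\R^d$, define
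\begin{align*}
\Sigma:=\one_\G\sum_nw_n(\xi_n-u)(\xi_n-u)^\top,\qquad\text{so that}\quad0\preceq\Sigma\preceq R^2\,\Id.
\end{align*}

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:standing}. For every $y\in\R^d$,
\begin{align*}
\abs{\E u}+\norm{\E\Sigma-\kappa_0\Id}\leq C\Big(\theta+\frac{\omega(\beta(y))}\theta\Big).
\end{align*}
\end{lemma}

\begin{proof}
Write $\beta=\beta(y)$ and $\omega=\omega(\beta)$, and note that $\min\{\beta,\sqrt\ell\}\leq\sqrt\omega\leq\theta+\omega/\theta$. By \eqref{eq:m} we have $\tau Lm\leq2\theta^2(1+\beta)$. Hence \eqref{eq:stein1} gives $\abs{\E u}\leq\beta+\tau Lm\leq2\beta+2\theta^2$. Testing against a unit vector and using \eqref{eq:max} also gives $\abs{\E u}\leq2\sqrt\ell$. These two bounds prove the claim for $\E u$.

Let $e$ be a unit vector, and suppose first that $\beta\leq1$. Without the factor $\one_\G$, the expectation of $\ip e{\Sigma e}$ would be
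\begin{align*}
\frac12\,\E\sum_{n\neq j}w_nw_j\ip e{\xi_n-\xi_j}^2=\kappa_0\,\E\Big[N^2w_1w_2\,\frac{\ip e{\xi_1-\xi_2}^2}2\Big].
\end{align*}
By Lemma~\ref{lem:weights}, this differs from $\kappa_0$ by at most $C(\beta+\theta^2)\leq C(\sqrt\omega+\theta)$. The factor $\one_\G$ changes the expectation by at most $\E[\one_{\G^c}M^2]\leq(Ne^{-8\Lambda}\cdot3Nd^2)^{1/2}\leq\theta$.

Now let $\beta>1$, so that $\omega\geq\frac12$. We have $0\leq\E\ip e{\Sigma e}\leq m_e^2:=\E\sum_nw_n\ip e{\xi_n}^2$. By \eqref{eq:stein2}, $m_e^2\leq1+(\beta+\tau Lm)m_e\leq1+2\beta m_e$, and hence $m_e\leq3\beta$. By \eqref{eq:max}, $m_e^2\leq7\ell$. Thus $\norm{\E\Sigma-\kappa_0\Id}\leq1+9\omega\leq11\omega$.
\end{proof}

Suppose now that $H:=\nabla^2f(x_0)$ has smallest eigenvalue $-\mu\leq-\gamma$, with unit eigenvector $v$. We define
\begin{align*}
A:=H+\mu\Id\succeq0,\qquad V(z):=\ip z{Az}+\mu\abs z^2,\qquad\lambda:=1+\kappa_0\tau\mu,\qquad r:=\frac{\theta\gamma}\rho=\frac{\theta\eps}\gamma.
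\end{align*}
Then $Av=0$ and $\mu\abs z^2\leq V(z)\leq3L\abs z^2$. The next lemma says that the Jacobian $\Phi'$ approximately multiplies $v$ by $\lambda$, with the error measured by $V$.

\begin{lemma}\label{lem:linear}
Assume \eqref{eq:standing}. If $\abs{y-x_0}\leq r$ and $\abs z\leq\frac12$, then
\begin{align*}
\E\Big[\one_\G\,V\big(\lambda^{-1}\Phi'(y)(v+z)-v\big)\Big]\leq V(z)+C\tau\mu^2\Big(\theta+\frac{\omega(\beta(y))}\theta\Big).
\end{align*}
\end{lemma}

\begin{proof}
Put $q:=v+z$. Differentiating the weights gives
\begin{align*}
\Phi'(y)q=q-\alpha\sigma\sum_nw_n\ip{\nabla f(y+\sigma\xi_n)}q\,(\xi_n-u).
\end{align*}
We expand $\ip{\nabla f(y+\sigma\xi_n)}q=\ip{\nabla f(y)}q+\sigma\ip{\xi_n}{\nabla^2f(y)q}+\sigma\eta_n$. On $\G$, the remainder satisfies $\abs{\eta_n}\leq\rho\sigma R^2=\theta\gamma^2\tau R^2\leq\theta\mu$ by \eqref{eq:R}. Let $\zeta:=\one_\G\sum_nw_n\eta_n(\xi_n-u)$. The Cauchy--Schwarz inequality gives
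\begin{align}\label{eq:zeta}
\abs{\ip b\zeta}\leq\theta\mu\,\ip b{\Sigma b}^{1/2}\qquad\text{for all }b\in\R^d.
\end{align}
Put $a:=Az=Aq$ and $h:=(\nabla^2f(y)-H)q$. Then $\nabla^2f(y)q=a-\mu q+h$ and $\abs h\leq\frac32\rho r\leq2\theta\mu$. Since $\sum_nw_n(\xi_n-u)=0$, on $\G$ we obtain
\begin{align*}
\lambda^{-1}\Phi'(y)q-v=z+\frac\tau\lambda W,\qquad W:=-\Sigma a+\mu(\Sigma-\kappa_0\Id)q-\Sigma h-\zeta.
\end{align*}
The vector $W$ is also defined outside $\G$. As $V\geq0$, the expectation in the lemma is at most
\begin{align}\label{eq:expand}
\E V\Big(z+\frac\tau\lambda W\Big)\leq V(z)+\frac\tau\lambda\Big(2\,\E\ip{a+\mu z}W+3\tau L\,\E\abs W^2\Big).
\end{align}

Write $S:=\E\Sigma$, $\delta:=\norm{S-\kappa_0\Id}$ and $Q:=\ip a{Sa}$. In the linear term, the two contributions $\pm\mu\ip z{Sa}$ cancel, which leaves
\begin{align*}
\E\ip{a+\mu z}W=-Q+\mu\ip a{Sv}-\mu\kappa_0\ip{Aq}q+\mu^2\ip z{(S-\kappa_0\Id)q}-\E\ip{a+\mu z}{\Sigma h+\zeta}.
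\end{align*}
We claim that $\abs{\ip a{Sv}}\leq\sqrt{5\delta Q}$. If $\delta\leq\frac14$, then $S\succeq\frac14\Id$, and $\ip av=0$ gives $\abs{\ip a{Sv}}\leq\delta\abs a\leq2\delta\sqrt Q$. If $\delta>\frac14$, then $\abs{\ip a{Sv}}\leq\sqrt{(1+\delta)Q}$. Both bounds imply the claim.

The third term is non-positive, and the fourth is at most $\mu^2\delta$. By \eqref{eq:zeta} and the Cauchy--Schwarz inequality for $S$, the last term is at most
\begin{align*}
3\theta\mu\sqrt{1+\delta}\,\big(\sqrt Q+\mu\sqrt{1+\delta}\big).
\end{align*}
Young's inequality now gives $2\,\E\ip{a+\mu z}W\leq-Q+C\mu^2(\theta+\delta)$.

For the quadratic term we use $\Sigma^2\preceq R^2\Sigma$, the bound $\abs\zeta\leq\theta\mu R$ from \eqref{eq:zeta}, and \eqref{eq:R}. They give
\begin{align*}
3\tau L\,\E\abs W^2\leq C\tau LR^2\big(Q+\mu^2(1+\delta)\big)\leq C\theta Q+C\mu^2(\theta+\delta).
\end{align*}
Since $C\theta\leq1$, the bracket in \eqref{eq:expand} is at most $C\mu^2(\theta+\delta)$. Bounding $\delta$ by Lemma~\ref{lem:moments} completes the proof.
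\end{proof}

\subsection{Coupling near a saddle point}\label{sec:coupling}

We abbreviate $\omega_k:=\omega(\beta(x_k))$. The following result shows that negative curvature forces the gradient to be large on average over a subsequent window.

\begin{proposition}\label{prop:escape}
Assume \eqref{eq:standing} and $\mu=-\lambda_{\min}(\nabla^2f(x_0))\geq\gamma$. Then $T:=\lceil8\Lambda/(\tau\mu)\rceil$ satisfies
\begin{align*}
\E\sum_{k<T}\omega_k\geq\frac{\theta^2T}{10}.
\end{align*}
\end{proposition}

\begin{proof}
Suppose the inequality fails. We will use that $\tau\mu T\leq9\Lambda$ and $\sigma=\tau\gamma r$, and that
\begin{align}\label{eq:doubling}
\omega(\beta+\beta')\leq4\max\{\omega(\beta),\omega(\beta')\}.
\end{align}
Let $s:=\sigma/(10\sqrt N)$. Let $(x_k')$ be the run started at $x_0+sv$ and driven by the same samples, and put $\omega_k':=\omega(\beta(x_k'))$.

\medskip\noindent
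\emph{Step 1: both runs have small gradients.} The first ensembles of the two runs are Gaussian vectors in $\R^{Nd}$ with covariance $\sigma^2\Id$, and their means are $\sqrt Ns$ apart. By Pinsker's inequality, their laws are within $\frac1{20}$ in total variation. The next iterate is a fixed function of the ensemble. Hence the laws of $(x_k)_{k\geq1}$ and $(x_k')_{k\geq1}$ are also within $\frac1{20}$. Markov's inequality gives
\begin{align*}
\Prob\Big(\sum_{0\leq k<T}\omega_k>\theta^2T\Big)\leq\frac1{10},\qquad\Prob\Big(\sum_{1\leq k<T}\omega_k'>\theta^2T\Big)\leq\frac1{10}+\frac1{20}.
\end{align*}
Moreover, $\omega_0\leq\theta^2T/10$ and $\beta(x_0')\leq\beta(x_0)+\theta^2$, so \eqref{eq:doubling} gives $\omega_0'\leq\theta^2T$. The event
\begin{align*}
\mathcal E_1:=\Big\{\sum_{k<T}(\omega_k+\omega_k')\leq3\theta^2T\Big\}
\end{align*}
therefore has probability at least $\frac34$.

\medskip\noindent
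\emph{Step 2: both runs stay near $x_0$.} Split the increments of each run into their conditional means and martingale differences. On $\mathcal E_1$, Lemma~\ref{lem:moments} bounds the sum of the norms of the first $T$ conditional means by
\begin{align*}
C\sigma\theta T=C\theta\,\tau\gamma T\,r\leq C\theta\Lambda\,r\leq r/3.
\end{align*}
By \eqref{eq:max} and \eqref{eq:R}, the second moment of each martingale at time $T$ is at most
\begin{align*}
2R^2\sigma^2T=2(\tau\gamma R^2)(\tau\gamma T)\,r^2\leq18\,\theta\Lambda\,r^2.
\end{align*}
Let $\mathcal E_2$ be the event that both martingales have norm at most $r/3$ up to time $T$. Doob's inequality gives $\Prob(\mathcal E_2)\geq\frac9{10}$. Since $s\leq r/3$, on $\mathcal E_1\cap\mathcal E_2$ both runs stay within distance $r$ of $x_0$ for all $k\leq T$.

Let $\G_k$ be the event $\G$ for the samples of step $k$, and let $\mathcal E_3:=\bigcap_{k<T}\G_k$. By \eqref{eq:R}, $\Prob(\mathcal E_3^c)\leq TNe^{-8\Lambda}\leq9\Lambda e^{-7\Lambda}\leq\frac1{10}$.

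\medskip\noindent
\emph{Step 3: the runs separate.} Define
\begin{align*}
z_k:=\frac{x_k'-x_k}{s\lambda^k}-v,\qquad U_k:=V(z_k)\prod_{j<k}\one_{\G_j},
\end{align*}
so that $U_0=0$. Let the stopping time $\nu$ be the first $k$ at which one of the following holds:
\begin{align*}
k=T,\qquad V(z_k)>\frac\mu4,\qquad\max\{\abs{x_k-x_0},\abs{x_k'-x_0}\}>r,\qquad\sum_{j\leq k}(\omega_j+\omega_j')>3\theta^2T.
\end{align*}
For $k<\nu$ we have $\abs{z_k}\leq\frac12$, and the points $y_t:=(1-t)x_k+tx_k'$, $t\in[0,1]$, lie within distance $r$ of $x_0$. With the samples of step $k$,
\begin{align*}
z_{k+1}=\int_0^1\big(\lambda^{-1}\Phi'(y_t)(v+z_k)-v\big)\,\mathrm dt.
\end{align*}
The gradient $\nabla f(y_t)$ differs from $(1-t)\nabla f(x_k)+t\nabla f(x_k')$ by at most $\rho r^2=\theta^2\eps$. Hence $\beta(y_t)\leq\max\{\beta(x_k),\beta(x_k')\}+\theta$, and \eqref{eq:doubling} gives $\omega(\beta(y_t))\leq4(\omega_k+\omega_k'+\theta^2)$. By the convexity of $V$ and Lemma~\ref{lem:linear}, on $\{k<\nu\}$ we have
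\begin{align*}
\E[U_{k+1}\mid\F_k]\leq U_k+C\tau\mu^2\Big(\theta+\frac{\omega_k+\omega_k'}\theta\Big).
\end{align*}
By definition of $\nu$, $\sum_{k<\nu}(\omega_k+\omega_k')\leq3\theta^2T$. Summing therefore gives $\E U_\nu\leq C\tau\mu^2\theta T\leq C\theta\Lambda\mu$. So $\mathcal E_4:=\{U_\nu\leq\mu/4\}$ has probability at least $\frac9{10}$.

The intersection of $\mathcal E_1,\dots,\mathcal E_4$ has positive probability. On it, $V(z_\nu)=U_\nu\leq\mu/4$, and neither of the last two stopping conditions holds before time $T$. Thus $\nu=T$ and $\abs{z_T}\leq\frac12$. Since $\lambda^T\geq e^{\tau\mu T/4}\geq e^{2\Lambda}$ and $s\geq re^{-\Lambda}/10$, we obtain
\begin{align*}
\abs{x_T'-x_T}\geq\frac{s\lambda^T}2\geq\frac{re^\Lambda}{20}>2r.
\end{align*}
This contradicts Step 2.
\end{proof}

\subsection{Convergence to second-order stationarity}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
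We first check \eqref{eq:standing}. The first two conditions are immediate for $c_2\leq1$. Since $d+\ell\leq Nd$ and $\Lambda_0\geq\log2$, we have
\begin{align*}
\Lambda\leq2\Lambda_0+2\log\Lambda_0+3\log(1/c_2),\qquad\text{and so}\qquad\theta\Lambda\leq c_2\big(4+5\log(1/c_2)\big).
\end{align*}
For small $c_2$ this gives $\theta<1$ and $\theta\Lambda\leq c_3$.

Take $C_2:=c_2^{-8}$. Since $\alpha=1/(\tau\theta^2\eps^2)$, the assumption on $K$ is equivalent to $\alpha\Delta\leq c_2p\theta^2K$. Summing Proposition~\ref{prop:descent} over $2K$ steps gives, for small $c_2$,
\begin{align}\label{eq:budget}
\E\sum_{k<2K}\omega_k\leq C\big(\alpha\Delta+K\tau L(d+\ell)\big)\leq Cc_2\,p\,\theta^2K\leq\frac{p\,\theta^2K}{11}.
\end{align}
If $\abs{\nabla f(x_k)}>\eps$, then $\beta(x_k)>1$ and $\omega_k\geq\theta^2$. By \eqref{eq:budget}, the expected number of such $k<K$ is at most $pK/11$.

It remains to count the times $k<K$ with $\lambda_{\min}(\nabla^2f(x_k))<-\gamma$. Let $k_1$ be the first such time, and let $T_1$ be the window length of Proposition~\ref{prop:escape} for the starting point $x_{k_1}$. Let $k_2$ be the first such time with $k_2\geq k_1+T_1$, and continue in this way. The windows $[k_i,k_i+T_i)$ are disjoint and cover all the times in question. They lie in $[0,2K)$, because $\Delta\geq\eps^2/\gamma$ implies
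\begin{align*}
T_i\leq\frac{9\Lambda}{\tau\gamma}\leq\frac1{\theta^4\tau\gamma}\leq K.
\end{align*}
The strong Markov property, Proposition~\ref{prop:escape} and \eqref{eq:budget} give
\begin{align*}
\E\sum_iT_i\leq\frac{10}{\theta^2}\,\E\sum_{k<2K}\omega_k\leq\frac{10}{11}\,pK.
\end{align*}
Adding the two counts proves the theorem.
\end{proof}

\section{Conclusion and outlook}

We extended the gradient interpretation and the stationarity result of \cite{roith} from mean-field CH to every ensemble size $N\geq2$. In the range of Corollary~\ref{cor:separation}, CH with optimally chosen constant parameters needs order $(1+d/\log N)L\Delta/\eps^2$ iterations, so it profits much less from additional samples than NES does. On the other hand, its sampling noise gives it a second-order guarantee that the mean-field scheme lacks.

Several questions remain open. Our lower bound does not cover time-dependent parameters, adaptive temperatures or antithetic samples. We have not optimized the power of the logarithm in Theorem~\ref{thm:second}. That theorem also requires a tuned temperature, whereas Theorem~\ref{thm:first}(i) holds for all sufficiently large $\alpha$. It would be interesting to know whether the second-order guarantee persists as $\alpha\to\infty$.

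\appendix
\section{Details on the weights}\label{sec:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $Y_n:=\alpha\abs{f(x+\sigma\xi_n)-f(x)}$ and $P:=\frac1N\sum_ne^{Y_n}$. By Jensen's inequality, the average $\frac1N\sum_ne^{-\alpha(f(x+\sigma\xi_n)-f(x))}$ lies in $[1/P,P]$. Hence $\abs{\log(Nw_n)}\leq Y_n+\log P$. Since $\abs{e^t-1}\leq e^{\abs t}-1$, both $\abs{Nw_1-1}$ and $\abs{N^2w_1w_2-1}$ are at most
\begin{align*}
e^{Y_1}e^{Y_2}P^2-1\leq\frac14\Big(e^{4Y_1}+e^{4Y_2}+\frac2N\sum_ne^{4Y_n}\Big)-1.
\end{align*}
Here we used the inequality of arithmetic and geometric means, followed by Jensen's inequality. The right-hand side is a convex combination of copies of $e^{4Y_1}-1\leq4Y_1e^{4Y_1}$. Its $L^2$-norm is therefore at most $4\norm{Y_1}_{L^4}(\E e^{16Y_1})^{1/4}$.

By smoothness, $Y_1\leq\beta(x)\abs Z+\frac{\tau L}2\abs{\xi_1}^2$ with a standard normal variable $Z$. Thus $\norm{Y_1}_{L^4}\leq C(\beta(x)+\tau Ld)$. Finally, the hypotheses give
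\begin{align*}
\E e^{16Y_1}\leq\big(\E e^{32\abs Z}\big)^{1/2}\big(\E e^{\abs{\xi_1}^2/(4d)}\big)^{1/2}\leq C,
\end{align*}
which completes the proof.
\end{proof}

\end{document}
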